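# Sample balance and the learning rate of support vector classifiers for density level detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support vector classifier for density level detection is trained on $n$ observations and $m$ artificial reference points. We show that additional reference points can destroy a fast learning rate. For the linear kernel on a ball of $\ell^2$, any noise exponent $0<q<\infty$ and any approximation exponent $0<\beta<1$, we construct a fixed problem on which the expected error is at most $\exp(-n^c)$ when $m=n$ is large. If $m\ge n+Cn/\ln n$, or if the reference measure is integrated exactly, the error is $n^{-q\beta/((q+1)(\beta+1))}$ up to logarithms, even when the regularization parameter and the threshold are chosen in hindsight. This is the slowest rate that the assumptions allow. More generally, the learning exponent, as a function of the sample ratio, can be any pointwise limit of continuous functions that does not fall below this worst-case exponent.

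**Keywords:** Learning rate; Density level detection; Sample balance; Lower bound

## 1. Introduction

Steinwart, Hush and Scovel [13] solve the density level detection (DLD) problem by training a classifier to distinguish the observations from artificial reference points. Learning rates were derived in [11,2] under covering number conditions, and Chen et al. [4] removed these conditions for inputs in a Hilbert space. They conclude from their bound that fast learning depends on the balance of the two samples. However, that bound only improves when either sample grows, so it cannot show that a surplus of points is ever harmful. The present paper determines how much the balance can matter.

We first describe the setting. Let $X$ be a bounded subset of a separable Hilbert space, $\mu$ a known distribution on $X$, and $Q$ an unknown distribution with $dQ=h\,d\mu$. For a level $\rho>0$ with $\mu(\{h=\rho\})=0$, the error of a function $f:X\to\mathbb R$ is

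$$S(f)=\mu\big(\{f>0\}\,\Delta\,\{h>\rho\}\big).$$

Put $s=1/(1+\rho)$, $P^+=sQ$ and $P^-=(1-s)\mu$. The hinge risk

$$\mathcal E(f)=\int(1-f)_+\,dP^++\int(1+f)_+\,dP^-$$

is minimized by $f_c=I_{\{h>\rho\}}-I_{\{h\le\rho\}}$.

The training set $T$ consists of independent points $x_1,\dots,x_n\sim Q$ and $x_1',\dots,x_m'\sim\mu$. The empirical measure $\hat P^+$ gives weight $w_+=s/n$ to each $x_i$, and $\hat P^-$ gives weight $w_-=(1-s)/m$ to each $x'_j$. Since $\mu$ is known, we also allow exact integration, written $m=\infty$. In that case $\hat P^-=P^-$ and $w_-=0$. Replacing $P^\pm$ by $\hat P^\pm$ in $\mathcal E$ defines $\mathcal E_T$.

Let $K$ be a Mercer kernel with $\kappa^2=\sup_xK(x,x)<\infty$ and reproducing kernel Hilbert space $\mathcal H_K$. The algorithm of [13] is

$$f_{T,\lambda}=\arg\min_{f\in\mathcal H_K}\{\mathcal E_T(f)+\lambda\|f\|_K^2\}.\tag{1}$$

We write $f_T=f_{T,\lambda_*}$, where $\lambda_*=(m^{-1/2}+n^{-1/2})^{2/(\beta+1)}$ is the parameter used in [4] and $\beta$ is the approximation exponent defined below.

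The reference sample enters (1) only as a numerical substitute for an integral, so one might expect $m=\infty$ to be nearly the best choice. We show that any prescribed ratio $m/n$ can be the only one at which (1) beats the worst-case exponent.

Section 2 states the results and compares them with earlier work. Section 3 contains the proofs.

## 2. Error analysis

We use the two assumptions of [4].

**Definition 1.** The density $h$ has $\rho$-exponent $q\in(0,\infty)$ if $\mu(\{|h-\rho|\le t\})\le Ct^q$ for some $C$ and all $t>0$.

**Definition 2.** Let $f_\lambda$ minimize $\mathcal E(f)+\lambda\|f\|_K^2$, and put $\mathcal D(\lambda)=\mathcal E(f_\lambda)-\mathcal E(f_c)+\lambda\|f_\lambda\|_K^2$. The problem has approximation exponent $\beta\in(0,1]$ if $\mathcal D(\lambda)\le C\lambda^\beta$ for some $C$ and all $\lambda>0$.

A pair $(\mu,Q)$ with both properties is called a *$(q,\beta)$-problem*. Comparing integrands pointwise gives

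$$\mathcal E(f)-\mathcal E(f_c)\ge s\int|h-\rho|\,(1-f_cf)_+\,d\mu.\tag{2}$$

Splitting $X$ at $|h-\rho|=t$ and optimizing over $t$ yields the known comparison $S(f)\le C(\mathcal E(f)-\mathcal E(f_c))^{q/(q+1)}$ (see [13,14]). Set

$$N=\min\{m,n\},\qquad \alpha_0=\frac{q\beta}{(q+1)(\beta+1)}.$$

Theorem 1 of [4] states a rate slightly slower than $N^{-\alpha_0/2}$. The strong convexity argument of [12], recalled in Proposition 1, shows that every $(q,\beta)$-problem satisfies

$$\mathrm E\,S(f_T)\le CN^{-\alpha_0}.\tag{3}$$

Our lower bounds apply to every way of tuning $\lambda$ and the threshold.

**Definition 3.** The *error in hindsight* is $S_T^*=\inf_{\lambda>0,\ \nu\in\mathbb R}S(f_{T,\lambda}-\nu)$.

In the next two theorems, $X$ is the ball of radius $4$ in $\ell^2$ and $K(x,x')=\langle x,x'\rangle$. The distributions do not depend on $m$ or $n$.

**Theorem 1.** *Let $\rho,q,r\in(0,\infty)$ and $0<\beta<1$. There are a $(q,\beta)$-problem and constants $c,C>0$ such that the following hold for all sufficiently large $N$.*

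*(i) If $m=\lceil rn\rceil$, then $\mathrm E\,S(f_T)\le\exp(-N^c)$.*

*(ii) If $|m/n-r|\ge C/\ln N$, in particular if $m=\infty$, then*

$$N^{-\alpha_0}(\ln N)^{-C}\le \mathrm E\,S_T^*\le\mathrm E\,S(f_T)\le CN^{-\alpha_0}.$$

To describe the general dependence on the ratio, we use the parameter

$$\theta=\frac{w_-}{w_++w_-}=\frac{\rho}{\rho+m/n}\in[0,1].$$

**Theorem 2.** *Let $\rho,q\in(0,\infty)$ and $0<\beta<1$. Let $\alpha:[0,1]\to[\alpha_0,\infty]$ be a pointwise limit of continuous real functions. There is a $(q,\beta)$-problem such that, for every $\vartheta\in[0,1]$ and every sequence of sample sizes with $N\to\infty$ and $\theta=\vartheta+O(1/\ln N)$,*

$$\lim\frac{-\ln\mathrm E\,S(f_T)}{\ln N}=\lim\frac{-\ln\mathrm E\,S^*_T}{\ln N}=\alpha(\vartheta).$$

For $\beta<1$, the exponent stated in [4] can therefore be raised to $\alpha_0$ and no further, even for a fixed problem and perfect tuning. Above $\alpha_0$, the exponent need not be monotone or continuous in the ratio. With $r=1$ in Theorem 1, doubling either sample turns a stretched exponential rate into the worst-case rate. The restriction $\beta<1$ is necessary (Remark 1).

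We now compare these statements with earlier work. The rates in [11,2,4] are upper bounds. So is the recent result of Zhou et al. [15] for neural networks, which depends on the sample sizes through $\min\{m,n\}$, up to logarithms, and leads to the recommendation $m\ge n$.

The closest results concern imbalanced classification. Hall, Marron and Neeman [5] showed that nearly orthogonal inputs bias a support vector classifier by an amount depending on the reciprocal class sizes. Lyu, Zhou and Zhong [9] analyze such overfitting for Gaussian mixtures of growing dimension, and correct the resulting class bias by moving the threshold. Chaudhuri et al. [3] explain why discarding majority points can improve the worst-class error. Non-monotone learning curves are known for empirical risk minimization [8] and, in a small example, for optimally tuned ridge regression [10].

To our knowledge, no earlier result gives a superpolynomial loss from additional points for one fixed problem, at all large sample sizes, after optimization of both the penalty and the threshold. Our construction uses the bias found in [5] to measure the ratio $m/n$. It also uses the idea of Long and Servedio [7] that a few weighted points can pull a convex minimizer to the wrong side.

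The examples are discrete and purpose-built, and the lower bounds concern algorithm (1), not all estimators. Whether Gaussian kernels behave in the same way is left open.

## 3. Proofs of Theorems 1 and 2

Constants $c,C>0$ may change from line to line. They do not depend on $m,n,\lambda$ or on the scale $k$ introduced below. We write

$$w=w_++w_-,\qquad\tau=\frac{w}{2\lambda},$$

and note that $w\le 1/N$ and $w\asymp1/N\asymp\lambda_*^{1+\beta}$.

We begin with a two-sample version of the bound in [12].

**Proposition 1.** *Let $\lambda>0$, $\omega\ge1$ and $\varrho=4\kappa\lambda^{-1}\sqrt{\omega/N}$. With probability at least $1-e^{-\omega}$, we have $\|f_{T,\lambda}-f_\lambda\|_K\le\varrho$ and*

$$\mathcal E(f_{T,\lambda})-\mathcal E(f_c)+\lambda\|f_{T,\lambda}\|_K^2\le\mathcal D(\lambda)+\frac{16\kappa^2\omega}{\lambda N}.$$

**Proof.** Let

$$Z=\sup_{\|\varphi\|_K\le\varrho}\big[(\mathcal E-\mathcal E_T)(f_\lambda+\varphi)-(\mathcal E-\mathcal E_T)(f_\lambda)\big].$$

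Apply symmetrization, contraction and the Rademacher bound for kernel balls [1] to each sample. This gives $\mathrm EZ\le2\kappa\varrho/\sqrt N$. By McDiarmid's inequality, with probability at least $1-e^{-\omega}$,

$$Z\le\kappa\varrho(2+\sqrt{2\omega})/\sqrt N<\lambda\varrho^2.$$

On the sphere of radius $\varrho$ about $f_\lambda$, the regularized population risk exceeds its minimum by at least $\lambda\varrho^2$. Hence the objective in (1) is larger on this sphere than at its center. By convexity, $f_{T,\lambda}$ lies in the ball. Its regularized population risk then exceeds that of $f_\lambda$ by at most $Z$. □

Taking $\lambda=\lambda_*$, integrating over $\omega$ and using the comparison inequality proves (3).

**Remark 1.** If $\beta=1$, a fixed $\lambda$ gives an exponential rate at every ratio, by an argument of the type used in [6]. The functions $f_\lambda$ are bounded in $\mathcal H_K$, so they converge weakly to some $f^*$ along a sequence $\lambda\to0$. Lower semicontinuity gives $\mathcal E(f^*)=\mathcal E(f_c)$. Hence $\|f_\lambda\|_K\le\|f^*\|_K$, and the convergence is strong. By (2), $f_cf^*\ge1$ almost everywhere. Fix $\lambda$ with $\kappa\|f_\lambda-f^*\|_K\le1/4$. Proposition 1 with $\omega=cN$ shows that, for large $N$, $S(f_{T,\lambda})=0$ with probability at least $1-e^{-cN}$.

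We turn to the construction, assuming $0<\beta<1$ from now on. Identify $f\in\mathcal H_K$ with its coefficient vector in $\ell^2$.

An *atom* is a point $x$ with a sign $y\in\{\pm\}$ and masses

$$a=P^{y}(\{x\})>b=P^{-y}(\{x\})\ge0.$$

Thus $f_c(x)=y$. Its empirical masses are denoted by $\hat a,\hat b$. The *margin* $yf(x)$ is a linear form in the coordinates of $f$, and we specify $x$ by giving $y$ and this form. An atom with positive margin is classified correctly.

Let $L=3+14/\beta$ and let $k_0$ be a large integer. For each *scale* $k\ge k_0$, define

$$\lambda_k=2^{-k},\quad p_k=k^{-L},\quad\pi_k=\frac{p_k}{k^2},\quad\delta_k=\frac{\lambda_k^\beta}{k^3},\quad\epsilon_k=\pi_k\delta_k,\quad R_k^2=\frac{\epsilon_k}{4\lambda_k},$$

$$\gamma_k=\lambda_k^{\beta/(q+1)},\quad\bar\sigma_k=\frac{\epsilon_k}{20\gamma_k}=\frac{\lambda_k^{(1+\beta)\alpha_0}}{20k^{L+5}},\quad M_k=2^{2^k},\quad M_k'=\lceil\lambda_k^{-1-\beta}\rceil.$$

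The free parameters are numbers $\sigma_{k,i}\in[0,\bar\sigma_k]$ for $0\le i\le k$. We also put $\sigma_{k,*}=\bar\sigma_k$. Subscripts are dropped when they are clear, except on $\lambda_k$.

*Blocks.* There is one global coordinate $g$, and there is a block for each $k\ge k_0$ and $i\in\{0,\dots,k\}\cup\{*\}$. Each block has its own coordinates $u_\pm$, $\xi_{\pm,j}$ $(1\le j\le M)$, $Rt$ and $Rz$. In particular, $t$ and $z$ contribute $R^2(t^2+z^2)$ to $\|f\|_K^2$. The atoms of a block are as follows.

| Atoms | Sign | Margin | Masses $(a,b)$ |
|---|---|---|---|
| sensors, $1\le j\le M$ | $y=\pm$ | $g-u_y+\xi_{y,j}$ | $(2p/M,\ p/M)$ |
| two probes (absent if $\sigma=0$) | $\pm$ | $g-t$ | $((1+\gamma)\sigma,\ \sigma)$ |
| one keeper | $-$ | $g-\delta t$ | $(3\pi,\ 0)$ |
| links | $-$ | $g+\delta t-A$ | see below |

Put $U=u_++u_-$. A block with $i\neq*$ has two links, each with masses $(2\pi,0)$, given by

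$$A=u_--\frac{i-1}kU\qquad\text{and}\qquad A=\frac{i+1}kU-u_-.$$

A block with $i=*$ has one link, with masses $(4\pi,0)$ and

$$A=\delta(20g-z)-U/k^2.$$

The sensors will force $u_y\approx w_y/(4\lambda)$. The links of block $(k,i)$ then test whether $\theta\approx i/k$. When both links are active, they overcome the keeper and reverse the probes. The blocks with $i=*$ prevent an escape through stronger regularization. Three further groups of atoms fix $g$ and handle extreme values of $\lambda$.

*Clouds.* For each $k\ge k_0$, $y=\pm$ and $1\le j\le M_k'$, there is an atom with sign $y$, margin $g+\zeta_{k,y,j}$ and masses $(2p_k/M_k',p_k/M_k')$. Each $\zeta_{k,y,j}$ is a new coordinate.

*Initial pair.* There is one atom of each sign with margin $g'-g$ and masses $(\lambda_{k_0}/2,\lambda_{k_0}/4)$, where $g'$ is a new coordinate.

*Anchors.* Let $b_0=\min\{s,1-s\}/4$. Choose $k_0\ge5$ so large that all preceding atoms have total mass at most $b_0/4$, and that $R_k\ge1$ and $20\delta_k\le1/2$ for $k\ge k_0$. This is possible because $\beta<1$. Add a positive atom with masses $(a_+,b_0)$ and a negative atom with masses $(a_-,0)$, both with margin $g$. Choose $a_\pm$ so that $P^+$ and $P^-$ have total masses $s$ and $1-s$. Then $a_\pm\ge2b_0$.

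All these points are distinct and have norm at most $4$. Set $Q=P^+/s$ and $\mu=P^-/(1-s)$.

**Lemma 1.** *The pair $(\mu,Q)$ is a $(q,\beta)$-problem.*

**Proof.** Every atom has positive $\mu$-mass, so $h$ exists, and $h(x)/\rho=P^+(\{x\})/P^-(\{x\})$. Outside the probes, $|h/\rho-1|\ge1/2$. The probes of scale $k$ satisfy $|h/\rho-1|\ge\gamma_k/2$ and have total mass at most $C\gamma_k^q$. Since $\gamma_k$ decreases geometrically, Definition 1 holds.

For $\lambda\le1$, take $g=1$, $g'=2$, and $z=20$ in the blocks $(k,*)$ with $\lambda_k\ge\lambda$. Set all other coordinates to zero. Every margin equals $1$, except that the links of the remaining blocks $(k,*)$ have margin $1-20\delta_k$. Therefore

$$\mathcal D(\lambda)\le5\lambda+400\lambda\sum_{\lambda_k\ge\lambda}R_k^2+80\sum_{\lambda_k<\lambda}\epsilon_k\le C\lambda^\beta.$$

For $\lambda>1$, use $\mathcal D(\lambda)\le\mathcal E(0)=1$. □

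From now on, the coordinates are those of $f_{T,\lambda}$. The optimality condition for (1) provides a *force* $F_x\in[-\hat b,\hat a]$ for each atom, such that

$$2\lambda f_{T,\lambda}=\sum_xF_x\,y_x\,x,\tag{4}$$

and

$$\begin{aligned}
\text{margin}<1&\ \Longrightarrow\ F_x\ge\hat a-\hat b,\\
\text{margin}>-1&\ \Longrightarrow\ F_x\le\hat a-\hat b,\\
\text{margin}>1&\ \Longrightarrow\ F_x=-\hat b.
\end{aligned}\tag{5}$$

For $m=\infty$ the sum is infinite. The condition then follows from the finite sum rule and a diagonal argument, because the tails of the risk have Lipschitz constants tending to zero.

We use Bernstein's inequality in the following form. If $Z$ is a sum of distinct empirical masses with signs $\pm1$, and $V$ is the sum of the corresponding true masses, then

$$\Pr(|Z-\mathrm EZ|\ge d)\le2\exp\Big(-\frac{Nd^2}{2(V+d)}\Big).\tag{6}$$

**Lemma 2.** *With probability at least $1-Ce^{-cN}$, we have $g=1$ for all $\lambda\le\lambda_{k_0}$ and $g'\le g$ for all $\lambda>\lambda_{k_0}$.*

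**Proof.** By (6), we may assume that the positive anchor has $|\hat b-b_0|\le b_0/4$, that the non-anchor atoms have total empirical mass at most $b_0/2$, and that the initial pair has empirical mass at most $2\lambda_{k_0}$.

The coefficient of $g$ in every margin lies in $[-1,1]$. If $g>1$, then (4) and (5) give $2\lambda g\le-3b_0/4+b_0/2<0$, which is impossible. If $g<1$, they give $2\lambda g\ge1-5b_0/2-b_0>1/2$. Hence $\min\{1,1/(4\lambda)\}\le g\le1$, which proves the first claim. For $\lambda>\lambda_{k_0}$,

$$2\lambda g'\le2\lambda_{k_0}\le\min\{2\lambda,1/2\}\le2\lambda g.\qquad\square$$

For a block of scale $k$, consider the following conditions on the sample. Here $\hat a_{y,j},\hat b_{y,j}$ are the empirical masses of its sensors.

- **(B1)** The empirical masses of the keeper and of each link, and the four sums $\sum_j\hat a_{y,j}$ and $\sum_j\hat b_{y,j}$, are within $\pi/20$ of their means.
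- **(B2)** The sum of $\hat a-\hat b$ over the probes is within $d_k=(\epsilon/10)\max\{1,\lambda/\lambda_k\}$ of its mean $2\gamma\sigma\in[0,\epsilon/10]$.
- **(B3)** For a given $\eta>0$, $\hat a_{y,j}\le w_y+\eta$ and $\hat b_{y,j}\le w_{-y}+\eta$ for all $y,j$.
- **(B4)** $\sum_{y,j}\min\{\hat a_{y,j},\hat b_{y,j}\}\le\pi$.

**Lemma 3.** *These conditions fail with probabilities at most, respectively,*

$$14\exp(-cNk^{-L-4}),\qquad2\exp(-N\min\{d_k^2,1\}/4),\qquad\frac1{M\eta^2},\qquad\frac1{Mw}.$$

**Proof.** The first two bounds follow from (6).

For a sensor of sign $y$, the second factorial moment of the binomial distribution gives

$$\mathrm E(\hat a-w_y)_+^2\le\mathrm E\,\hat a(\hat a-w_y)\le a^2.$$

This also holds under exact integration, and the analogous bound holds for $\hat b$. The squared masses sum to $10p^2/M\le1/M$, so Markov's inequality gives the third bound.

Finally, $\hat a$ and $\hat b$ are independent, and one of them is an integer multiple of $\max\{w_+,w_-\}\ge w/2$. Thus $\min\{\hat a,\hat b\}\le2\hat a\hat b/w$. The sum in (B4) has mean at most $8p^2/(Mw)\le\pi/(Mw)$, and Markov's inequality applies again. □

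The next lemma shows that the sensors measure the two sample weights.

**Lemma 4.** *Suppose that $g=1$ and (B1) holds. Then $2\lambda u_y\le\max_j\hat a_{y,j}$.*

*Suppose also that (B3) holds with $\eta=w/k^2$, that (B4) holds, and that $\tau\le1/2$ and $2w\le\pi$. Then*

$$u_y=\frac{w_y}{4\lambda}+O(\tau/k^2).\tag{7}$$

*In particular, if $i\ne*$, the smaller of the two values of $A$ is*

$$\frac\tau{2k}\big(1-|i-k\theta|+O(1/k)\big).\tag{8}$$

**Proof.** Fix $y$, omit it from the sensor subscripts, and put $v=2\lambda u_y$. The coefficient of $u_y$ in a link has modulus at most $2$. Hence (4) gives

$$2\lambda\xi_j=F_j,\qquad\Big|v+\sum_jF_j\Big|\le9\pi.\tag{9}$$

If $v>\max_j\hat a_j$, every margin $1-u_y+\xi_j$ is below $1$. By (5), $\sum_jF_j\ge p-\pi/10>9\pi$, contradicting (9). This proves the first claim.

Under the additional assumptions, $u_y$ and $-\xi_j$ are at most $\tau(1+k^{-2})<1$, so every sensor margin exceeds $-1$. By (5), $F_j$ lies in $[-\hat b_j,\hat a_j-\hat b_j]$. It equals the upper endpoint if $F_j<v$ and the lower endpoint if $F_j>v$. Thus

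$$F_j+\hat b_j=\min\{(v+\hat b_j)_+,\hat a_j\}.$$

The right side differs from $\min\{v_+,\hat a_j\}$ by at most $\min\{\hat a_j,\hat b_j\}$. From (9), (B1) and (B4),

$$\Big|v+\sum_j\min\{v_+,\hat a_j\}-p\Big|\le11\pi.$$

It follows that $v>0$. Since $v\le w_y+\eta\le\pi$, we obtain $\sum_j\min\{v,\hat a_j\}=p+O(\pi)$.

Each nonzero $\hat a_j$ lies in $[w_y,w_y+\eta]$, so

$$w_y\min\{v,\hat a_j\}\le v\hat a_j\le(w_y+\eta)\min\{v,\hat a_j\}.$$

Summing over $j$ and using $\sum_j\hat a_j=2p+O(\pi)$ gives $v=w_y/2+O(w/k^2)$, which is (7). Therefore $U=\tau/2+O(\tau/k^2)$ and $u_-=\theta\tau/2+O(\tau/k^2)$, and (8) follows. □

When $g=1$, the probes have nonpositive margin exactly when $t\ge1$. We now relate this event to the links.

**Lemma 5.** *Suppose that $g=1$ and that (B1) and (B2) hold.*

*(a) We have $t\ge0$. If $i=*$, then $0\le z\le8.1\lambda_k/\lambda$.*

*(b) If $\lambda\le\lambda_k$ and every link has $A\ge\delta$, then $t\ge1$.*

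*(c) If $t\ge1$, then $\lambda\le4\lambda_k$ and every link has $A\ge\delta t$. If in addition $i=*$, then $z\ge5\lambda_k/\lambda$.*

**Proof.** Let $F_{\rm link}$, $F_{\rm keep}$ and $F_{\rm probe}$ be the total forces of the three kinds of atoms. By (4),

$$\frac{\lambda t}{2\lambda_k}=\frac{F_{\rm link}-F_{\rm keep}}\pi-\frac{F_{\rm probe}}\epsilon,\qquad\text{and}\qquad\frac{\lambda z}{2\lambda_k}=\frac{F_{\rm link}}\pi\ \text{ if }i=*.\tag{10}$$

(a) If $t<0$, then (5) gives $F_{\rm keep}=0$ and $F_{\rm probe}\le0$. Since $F_{\rm link}\ge0$, this contradicts (10). The bound on $z$ follows from (B1).

(b) If $t<1$, every link has margin below $1$ and the probes have positive margin. Thus $F_{\rm link}\ge3.9\pi$, $F_{\rm keep}\le3.05\pi$ and $F_{\rm probe}\le\epsilon/5$. In the first identity of (10), the right side is then at least $0.65$, while the left side is below $1/2$.

(c) Now $F_{\rm keep}\ge2.95\pi$ and $F_{\rm probe}\ge-d_k$. Hence

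$$4.1\ge F_{\rm link}/\pi\ge2.85+0.4\lambda/\lambda_k.$$

This gives the bounds on $\lambda$ and $z$. In a block with two links, neither has force above $2.05\pi$. So in either kind of block, every link has positive force. By (5) its margin is at most $1$, that is, $A\ge\delta t$. □

Define $J$ by $\lambda_J/2<\lambda_*\le\lambda_J$, so that $J=(1+\beta)^{-1}\log_2N+O(1)$. For a sufficiently large constant $C_0$, put

$$W=\{(k,i):\ |k-J|\le C_0\ln J,\ \ 0\le i\le k,\ \ |i-k\theta|\le2\}.$$

The next two propositions show that the blocks in $W$ determine the error.

**Proposition 2.** *For all sufficiently large $N$,*

$$\mathrm E\,S(f_T)\le C\sum_{(k,i)\in W}\sigma_{k,i}+\exp(-N^c).$$

**Proof.** Here $\lambda=\lambda_*$, so $\tau\asymp\lambda^\beta$ and $N\lambda\asymp\lambda^{-\beta}$. Put $k_*=\lceil\lambda^{-\beta/14}\rceil$, so that $k_*^{3-L}\asymp\lambda$. In Steps 1–3 we discard events of total probability at most $\exp(-N^c)$. By Lemma 2, we may assume $g=1$.

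*Step 1: scales $k\le J/2$.* Apply Proposition 1 with $\omega=\lambda^{-\beta/4}$. Together with (2), it gives

$$\sum_x(a_x-b_x)(1-y_xf_T(x))_++\lambda\|f_T\|_K^2\le\Omega:=C\lambda^{3\beta/4}.\tag{11}$$

At these scales $\epsilon_k\ge\lambda^{\beta/2}J^{-L-5}$, so $\Omega=o(\epsilon_k)$ uniformly. Hence the anchors, the initial pair, and the links and keepers of these scales have positive margins. The keeper's term gives $3\epsilon t_+\le\Omega$, so the probes also have positive margins.

We claim that

$$2\lambda u_y\le\lambda+\frac p{2M}.\tag{12}$$

This is clear if $u_y\le1/2$. Otherwise, (11) gives $M^{-1}\sum_j\xi_{y,j}\ge u_y-\Omega/p\ge u_y/2$. The norm term in (11) then gives $\lambda Mu_y^2\le4\Omega$. Thus $2\lambda u_y\le16\Omega/M\le p/(2M)$.

*Step 2: scales $J/2<k\le k_*$.* In this range $M_k\ge\exp(N^c)$, and

$$Nk^{-L-4}\ge cN\lambda k_*^{-7}\ge c\lambda^{-\beta/2},$$

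$$Nd_k^2\ge cN\epsilon_k^2(\lambda/\lambda_k)^{1+\beta}\ge ck^{-2L-10}2^{(1-\beta)k}\ge N^c.$$

There are $O(k_*^2)$ blocks. By Lemma 3, we may assume (B1)–(B4) for all of them, with $\eta=w/k^2$. The first display also gives $2w\le\pi_k$.

By (7), $u_y=O(\tau)$, so (12) holds. By Lemma 5(a), every link has $A\le20\delta+C\tau=o(1)$. Lemma 5(a),(c) then give $0\le\delta t=o(1)$. Hence the links and keepers have positive margins.

Suppose that $t\ge1$ in one of these blocks. If $i=*$, Lemma 5(c) gives $A>0$ and $z\ge5\lambda_k/\lambda$. Since $U>0$ by (7), the inequality $A>0$ forces

$$z\le20\qquad\text{and}\qquad U\le20\lambda_k^\beta/k.$$

The first bound implies $\lambda\ge\lambda_k/4$. Then (7) gives $U\ge c\lambda_k^\beta$, contradicting the second bound for large $N$.

Thus $i\ne*$. Lemma 5(c) and (8) give $|i-k\theta|\le2$, $\delta_k\le\tau$ and $\lambda\le4\lambda_k$. The last two inequalities imply $J-C\ln J\le k\le J+3$. So $(k,i)\in W$, and the probes of this block have $\mu$-mass at most $C\sigma_{k,i}$.

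*Step 3: scales $k>k_*$.* These blocks have total mass at most $Ck_*^{2-L}=o(\lambda)$. By (6), we may assume that their empirical mass is at most $\lambda/100$. By (4), the projection of $f_T$ onto their coordinates has norm at most $1/50$. Every atom in these blocks therefore has margin at least $1-20\delta_k-4/50>0$.

*Step 4: the remaining sensors and the clouds.* Consider a sensor of scale $k\le k_*$, with masses $(2b,b)$. If its margin is nonpositive, then (4), (5) and (12) give

$$\hat a-\hat b\le2\lambda\xi_{y,j}\le2\lambda(u_y-1)\le b/2-\lambda.$$

The same holds for a cloud atom of any scale, with $u_y$ replaced by zero. The mean of $\hat a-\hat b$ is $b$. By (6) with $V=3b$ and $d=\lambda+b/2$, the event $\hat a-\hat b\le b/2-\lambda$ has probability at most $2e^{-N\lambda/14}$. Summing with respect to $\mu$, these atoms contribute at most $2e^{-N\lambda/14}$ to the expected error. □

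**Proposition 3.** *With probability tending to one as $N\to\infty$, uniformly in $m/n$,*

$$S_T^*\ge\min_{(k,i)\in W}\sigma_{k,i}.$$

**Proof.** The minimum is at most $\bar\sigma_J$. If a positive atom $x$ and a negative atom $x'$ satisfy $f(x)\le f(x')$, then every threshold misclassifies at least one of them. In particular, $g=1$ and $t\ge1$ in block $(k,i)$ force an error of at least $\sigma_{k,i}$ for every threshold.

We assume the event of Lemma 2 and the following conditions, none of which involves $\lambda$:

- (B1), and (B2) with $d_k=\epsilon_k/10$, for all blocks with $k\le J$;
- (B3) with $\eta=w/k^2$, and (B4), for all blocks with $J/2<k\le J$;
- (B3) with $\eta=\lambda_k\delta_k/2$ for all blocks $(k,*)$.

The first two items hold with probability tending to one by Lemma 3, since $N\epsilon_J^2\ge N^c$. For the third, the failure probability at scale $k$ is bounded by the summable sequence $4/(M_k\lambda_k^2\delta_k^2)$. For each fixed $k$ it tends to zero by (6), so the sum over $k$ also tends to zero.

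*Case 1: $\lambda>\lambda_{k_0}$.* By Lemma 2, the initial pair has nonpositive margins. The error is at least $\lambda_{k_0}/4\ge\bar\sigma_J$.

*Case 2: $w\le\lambda\le\lambda_{k_0}$.* Here $g=1$ and $\tau\le1/2$. Let $k$ be the largest integer with $k\le J$ and $\lambda\le\lambda_k$. If $k<J$, then $\lambda>\lambda_k/2$.

Suppose first that $\tau\le\lambda_k^\beta/k=k^2\delta_k$. Then $k<J$, because $\lambda\le\lambda_J$ implies $\tau\ge c\lambda_J^\beta$. In block $(k,*)$, Lemma 5(a) gives $z\le17$. The first part of Lemma 4 gives

$$U\le\tau+\frac{\lambda_k\delta}{2\lambda}\le2k^2\delta.$$

Thus $A\ge\delta$, and Lemma 5(b) gives $t\ge1$. The error is at least $\bar\sigma_k\ge\bar\sigma_J$.

Suppose next that $\tau>\lambda_k^\beta/k$. Then either $k=J$ or $w=2\lambda\tau>\lambda_k^{1+\beta}/J$. In both cases $J-k\le C_0\ln J$. Let $i$ be an integer nearest to $k\theta$, so that $(k,i)\in W$. For large $N$ all assumptions of Lemma 4 hold in this block. By (8), both links have $A\ge\tau/(5k)\ge\delta$. Lemma 5(b) gives an error of at least $\sigma_{k,i}$.

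*Case 3: $\lambda<w$.* Again $g=1$. Choose $y$ with $w_{-y}\ge w/2$, so that the sample of class $-y$ has size $\asymp N$. Consider the $M'_J\asymp N$ cloud atoms of scale $J$ and sign $y$.

Each of them receives at least ten points of class $-y$ with probability at least $cp_J^{10}$. The number of atoms that do so changes by at most one when a sample point is replaced. Since $Np_J^{20}\to\infty$, McDiarmid's inequality shows that this number is at least $cNp_J^{10}$ with probability tending to one. These atoms have $\hat b\ge5w$.

Condition on the sample of class $-y$. By Markov's inequality, each of these atoms has $\hat a>w$ with probability $O(p_J)$. Hence, with probability tending to one, at least half of them satisfy $\hat b-\hat a\ge4w$. This event does not involve $\lambda$.

If such an atom had margin above $-1$, then (4) and (5) would give $\zeta\le-4w/(2\lambda)<-2$, a contradiction. So all these atoms have margin at most $-1$. The anchor of sign $-y$ has margin $1$. Every threshold therefore misclassifies either that anchor or all of these atoms. The error is at least $\min\{b_0,cp_J^{11}\}\ge\bar\sigma_J$. □

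It remains to choose the numbers $\sigma_{k,i}$.

**Proof of Theorem 1.** Let $\theta_0=\rho/(\rho+r)$. Put $\sigma_{k,i}=0$ if $|i-k\theta_0|\le3$, and $\sigma_{k,i}=\bar\sigma_k$ otherwise. By Lemma 1, this defines a $(q,\beta)$-problem.

If $m=\lceil rn\rceil$, then $\theta=\theta_0+O(1/N)$. For large $N$, all $\sigma_{k,i}$ with $(k,i)\in W$ vanish, and Proposition 2 gives (i).

The map $m/n\mapsto\theta$ is strictly decreasing and has nonzero derivative at $r$. If $C$ is large and $|m/n-r|\ge C/\ln N$, it follows that $k|\theta-\theta_0|>5$ for all $k\ge J/2$, once $N$ is large. Every $(k,i)\in W$ then has

$$\sigma_{k,i}=\bar\sigma_k\ge N^{-\alpha_0}(\ln N)^{-C}.$$

Proposition 3 and (3) give (ii), after enlarging $C$. □

**Proof of Theorem 2.** Let $\phi_j$ be continuous functions converging pointwise to $\alpha$. By uniform continuity, we can let $j(k)\to\infty$ so slowly that, for large $k$, $\phi_{j(k)}$ varies by at most $1/j(k)$ on intervals of length $k^{-1/2}$. Put

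$$\sigma_{k,i}=\min\Big\{\bar\sigma_k,\ \lambda_k^{(1+\beta)\phi_{j(k)}(i/k)}\Big\}.$$

By Lemma 1, this defines a $(q,\beta)$-problem.

Suppose that $\theta=\vartheta+O(1/\ln N)$. Uniformly over $(k,i)\in W$, we have $i/k=\vartheta+O(1/k)$ and $\lambda_k^{1+\beta}=N^{-1+o(1)}$. Consequently,

$$\frac{-\ln\sigma_{k,i}}{\ln N}\longrightarrow\max\{\alpha_0,\alpha(\vartheta)\}=\alpha(\vartheta)$$

uniformly over $W$. For large $N$, Propositions 2 and 3 give

$$\tfrac12\min_W\sigma_{k,i}\le\mathrm E\,S_T^*\le\mathrm E\,S(f_T)\le C|W|\max_W\sigma_{k,i}+\exp(-N^c).$$

Since $|W|=O(\ln\ln N)$, both limits equal $\alpha(\vartheta)$. □

## References

[1] P.L. Bartlett, S. Mendelson, Rademacher and Gaussian complexities: risk bounds and structural results, J. Mach. Learn. Res. 3 (2002) 463–482.

[2] F.L. Cao, X. Xing, J.W. Zhao, Learning rates of support vector machine classifier for density level detection, Neurocomputing 82 (2012) 84–90.

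[3] K. Chaudhuri, K. Ahuja, M. Arjovsky, D. Lopez-Paz, Why does throwing away data improve worst-group error?, in: International Conference on Machine Learning, 2023.

[4] H. Chen, Y. Zhou, Y. Tang, Y.Y. Tang, Z. Pan, Generalization performance of support vector classifiers for density level detection, Neurocomputing 119 (2013) 434–438.

[5] P. Hall, J.S. Marron, A. Neeman, Geometric representation of high dimension, low sample size data, J. R. Stat. Soc. B 67 (2005) 427–444.

[6] V. Koltchinskii, O. Beznosova, Exponential convergence rates in classification, in: Conference on Learning Theory, 2005.

[7] P.M. Long, R.A. Servedio, Random classification noise defeats all convex potential boosters, Mach. Learn. 78 (2010) 287–304.

[8] M. Loog, T. Viering, A. Mey, Minimizers of the empirical risk and risk monotonicity, in: Advances in Neural Information Processing Systems 32, 2019.

[9] J. Lyu, K. Zhou, Y. Zhong, A statistical theory of overfitting for imbalanced classification, arXiv:2502.11323.

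[10] P. Nakkiran, P. Venkat, S. Kakade, T. Ma, Optimal regularization can mitigate double descent, in: International Conference on Learning Representations, 2021.

[11] C. Scovel, D. Hush, I. Steinwart, Learning rates for density level detection, Anal. Appl. 3 (2005) 356–371.

[12] K. Sridharan, S. Shalev-Shwartz, N. Srebro, Fast rates for regularized objectives, in: Advances in Neural Information Processing Systems 21, 2008.

[13] I. Steinwart, D. Hush, C. Scovel, A classification framework for anomaly detection, J. Mach. Learn. Res. 6 (2005) 211–232.

[14] T. Zhang, Statistical behavior and consistency of classification methods based on convex risk minimization, Ann. Stat. 32 (2004) 56–85.

[15] T.-Y. Zhou, M. Lau, J. Chen, W. Lee, X. Huo, Learning to detect cyber attacks: neural anomaly detection for cybersecurity with theoretical insights, arXiv:2409.08521.
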